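# Finite-size expansion of the density of states in the Lévy Rosenzweig–Porter model

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an asymptotic expansion, to all orders in $1/N$, for the mean density of states of Lévy and Lévy Rosenzweig–Porter matrices with symmetric $\mu$-stable entries, $0<\mu<2$. The first correction is found in closed form. The diagonal disorder is a bounded i.i.d. potential of arbitrary law plus a Gaussian one of width $w\ge0$. The expansion holds pointwise if $w\ge N^{-1/2+\varepsilon}$, or if the energy is at distance at least $N^{-(2-\mu)/4+\varepsilon}$ from the support of the bounded potential. This includes pure Lévy matrices at every nonzero energy. After a band-limited average on the scale $1/N$, it holds uniformly for all energies and all $w\ge0$.

## 1 Introduction

A Rosenzweig–Porter (RP) matrix is the sum of a random diagonal and a full random matrix whose entries shrink with the size $N$. Depending on how fast they shrink, the eigenvectors are ergodic, fractal or localized [2]. In the Lévy-RP model [3] the entries have power-law tails of index $0<\mu<2$, and hence infinite variance. Without the diagonal one obtains the Lévy ensemble [4].

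Safonova, Feigel'man and Kravtsov [1] computed the mean density of states (DoS) of this model from a supersymmetric saddle point. They stated that the result is accurate up to $1/N$ corrections. The saddle-point approximation is not proved in [1], and the corrections are not computed.

The rigorous results known to us concern the leading term. Ben Arous and Guionnet [5] proved weak convergence of the spectral measure, and Belinschi, Dembo and Guionnet [6] added an i.i.d. diagonal. For pure Lévy matrices, Bordenave and Guionnet [7] reached windows of length $N^{-a+o(1)}$, with $a=a(\mu)\le1/2$, outside a finite set of energies. Aggarwal, Lopatto and Yau [8] proved GOE statistics, which include convergence of the DoS on the scale $1/N$. Their result covers nonzero energies for $1<\mu<2$, and small energies for all $\mu$ outside a countable set. Pointwise convergence of the mean DoS is known for Hermitian Wigner matrices with smooth entries [9]. Finite-size corrections have been computed by replicas for the Gaussian RP model [10] and, as a sum over cycles, for regular graphs [11].

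We show that the formula of [1] is the first term of a complete expansion in $1/N$, and we compute the second term. The expansion holds without energy averaging unless the Gaussian disorder is very weak and the energy is close to the support of the remaining potential. With a band-limited average on the scale $1/N$ there is no exception. The potential may be discrete or absent.

The proof writes the Fourier transform of the DoS as a convergent sum over graphs and resums it at fixed cycle number. We borrow the replica limit [12], a reduction from dimension zero to two in the spirit of [13], and the decomposition of a graph into trees, chains and a skeleton [14]. The use of the Schwarz lemma for stability follows free probability [15], and the last step adapts complex scaling [16].

Section 2 states and proves the theorem. Section 3 applies it to the scaling at the ergodic transition. Section 4 examines limiting cases, and Section 5 concludes.

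## 2 Mean density of states at finite $N$

### 2.1 Definitions

Fix $0<\mu<2$, put $\beta=\mu/2$, and fix a compactly supported probability measure $\nu$ on $\mathbb R$. Consider the real symmetric $N\times N$ matrix
$$H=X+\operatorname{diag}(V_i+w\zeta_i),\qquad \mathbb E\,e^{ikX_{ij}}=e^{-|k|^\mu/N},\qquad w\ge0 .$$
The variables $X_{ij}$ ($i\le j$), $V_i\sim\nu$ and the standard Gaussians $\zeta_i$ are independent. The matrix of [1], with disorder $W$ and hopping exponent $\gamma$, is $N^{(1-\gamma)/\mu}H$ with $\nu=\delta_0$ and $w=WN^{(\gamma-1)/\mu}$.

Let $\rho_N$ be the density of the mean eigenvalue distribution, taken continuous where possible, and let $\hat\rho_N(t)=N^{-1}\mathbb E\operatorname{tr}e^{-itH}$. Constants $c,C$ depend only on $\mu$, $\nu$ and any indicated subscripts.

For $\operatorname{Im}z\ge0$ put
$$\psi(t)=e^{izt-w^2t^2/2}\int e^{-itv}\nu(dv),\qquad g=\frac{2^\mu}{B(\frac12,\beta)}=\frac{2\Gamma(\mu)}{\Gamma(\beta)^2}.$$
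The saddle-point equation and its linearization are
$$y=\Phi(y):=g\int_0^\infty t^{\beta-1}\psi(t)e^{-yt^\beta}dt,\qquad \lambda=\Phi'(y).\tag{1}$$
By Lemma 1 below, (1) has exactly one solution in the sector $\mathcal S=\{y\neq0:|\arg y|<\pi\beta/2\}$. Finally, let
$$c_j=\prod_{i=1}^{j-1}\frac{\beta-i}{\beta+i},\qquad j\ge1 .$$
Since $(1-u)/(1+u)\le e^{-2u}$ for $0\le u<1$, we have $|c_j|\le j^{-\mu}$.

### 2.2 The expansion and its range of validity

**Theorem.** There are $\varkappa>0$ and smooth functions $\rho_k(E)=\rho_k(E;w)$, independent of $N$, such that the following holds for every integer $D\ge1$.

**(a)** Let $\varepsilon>0$. If $w\ge N^{-1/2+\varepsilon}$ or $\operatorname{dist}(E,\operatorname{supp}\nu)\ge N^{-(2-\mu)/4+\varepsilon}$, then
$$\Big|\rho_N(E)-\sum_{k<D}N^{-k}\rho_k(E)\Big|\le C_{D,\varepsilon}N^{-D}.$$

**(b)** For all $E\in\mathbb R$, all $w\ge0$, and every $\chi\in L^1$ with Fourier transform supported in $[-\varkappa,\varkappa]$,
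$$\Big|\int\chi(x)\Big(\rho_N-\sum_{k<D}N^{-k}\rho_k\Big)\Big(E+\frac xN\Big)dx\Big|\le C_D\|\chi\|_1N^{-D}.$$

**(c)** For $k\ge1$ we have $|\rho_k(E)|\le C_k(1+|E|+w)^{-1-\mu}$. With $z=E$,
$$\rho_0=\frac1\pi\operatorname{Re}\int_0^\infty\psi(t)e^{-yt^\beta}dt,\qquad \rho_1=\frac1\pi\,\partial_E\operatorname{Im}\mathcal F,\tag{2}$$
where
$$\mathcal F=\frac{y^2}{2g(1-\lambda)}+\frac{\lambda}{\mu(1-\lambda)}-\frac12\log(1-\lambda)+\frac12\sum_{j\ge2}\frac{\log(1-c_j\lambda)}{j(j-1)}+\frac{1-2^{\mu-1}}{g}\,\lambda .\tag{3}$$

The substitutions $t\to t/2$ and $y=2^\beta Y_\mu$ turn (1) and $\rho_0$ into Eqs. (31) and (32) of [1]. The rest of this section is the proof.

### 2.3 Stability of the saddle point

**Lemma 1.** For $\operatorname{Im}z\ge0$ and $w\ge0$, Eq. (1) has exactly one solution in $\mathcal S$. It is continuous in $(z,w)$, and $|\lambda|\le1$, $\lambda\ne1$.

*Proof.* Write $y\in\overline{\mathcal S}$ as $y_+e^{i\pi\beta/2}+y_-e^{-i\pi\beta/2}$ with $y_\pm\ge0$. Let $Z=y_+^{1/\beta}Z_+-y_-^{1/\beta}Z_-$, where $Z_\pm$ are independent with $\mathbb Ee^{-sZ_\pm}=e^{-s^\beta}$. Then $\mathbb Ee^{-itZ}=e^{-yt^\beta}$ for $t\geq0$, so
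$$\Phi(y)=g\Gamma(\beta)\,\mathbb E\,\big[i(Z+V_1+w\zeta_1-z)\big]^{-\beta}.$$
For $y\ne0$ this extends to real $z$, because $Z$ has a bounded density and $\beta<1$.

The random variable being averaged lies in $\overline{\mathcal S}\setminus\{0\}$. If $y_+>0$, then $Z$ is unbounded above. The variable then has negative argument with positive probability, so $\Phi(y)$ is not on the upper boundary ray. The case $y_->0$ is symmetric. Hence $\Phi(\mathcal S)\subset\mathcal S$, and there is no nonzero fixed point on the boundary.

For $\operatorname{Im}z>0$, the map $\Phi$ is bounded and continuous on $\overline{\mathcal S}$, with $\Phi(0)\neq0$. Brouwer's theorem gives a fixed point, which must lie in $\mathcal S$. Every fixed point satisfies $|y|\le g/(\beta\operatorname{Re}y)$, so $|y|\le C$. Also
$$\operatorname{Re}y\ge c\,\mathbb E|Z+V_1+w\zeta_1-z|^{-\beta},$$
which is bounded below for bounded $(z,w)$. By compactness a fixed point exists for real $z$ too.

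Since $\Phi(y)\to0$ as $y\to+\infty$, the map is not the identity. The Schwarz lemma on $\mathcal S$ gives uniqueness, $|\lambda|\le1$ and $\lambda\neq1$. Continuity follows from uniqueness and compactness. ∎

### 2.4 The zero-replica integral

Let $f$ be a function on the cone of real positive semidefinite $n\times n$ matrices $Q$. A finite complex measure $\sigma$ on complex symmetric matrices with $\operatorname{Re}A\ge0$ *represents* $f$ if
$$f(Q)=\int e^{-\operatorname{tr}AQ}\sigma(dA).$$
Let $\|f\|$ be the infimum of the total variations of such measures. This norm is submultiplicative and dominates the supremum norm. It is invariant under $Q\mapsto TQT$ for positive diagonal $T$. If $\sigma$ is supported on $\operatorname{Re}A\ge\delta>0$, set
$$\Lambda(f)=\int\operatorname{tr}A^{-1}\,\sigma(dA).$$

**Lemma 2.** $\Lambda(f)$ does not depend on $\sigma$. In particular, $|\Lambda(fe^{-\delta\operatorname{tr}Q})|\le n\|f\|/\delta$.

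*Proof.* Suppose that $\sigma$ is supported on $\operatorname{Re}A\geq\delta$ and represents $0$. Put $F(A)=\operatorname{tr}A^{-1}\det(1+\epsilon A)^{-p}$. All singular values of $1+\epsilon A$ are at least $1$, so $|\det(1+\epsilon A)|\ge\|1+\epsilon A\|\geq 1$.

For large $p$, the function $M\mapsto F(\delta+iM)$ on real symmetric matrices and all its derivatives are integrable. Therefore
$$F(\delta+iM)=\int\hat F(Q)e^{-i\operatorname{tr}MQ}dQ,\qquad \hat F\in L^1 .$$
If $v^{T}Qv<0$ for some $v$, compute $\hat F(Q)$ by integrating first in the direction $vv^T$. The contour can be closed towards $\operatorname{Re}A\ge\delta$, which gives $\hat F(Q)=0$. So $\hat F$ is supported on the cone.

By analytic continuation, $F(A)=\int\hat F(Q)e^{-\operatorname{tr}(A-\delta)Q}dQ$ whenever $\operatorname{Re}A\ge\delta$. Fubini's theorem gives $\int F\,d\sigma=0$. Now let $\epsilon\to0$. ∎

A *kernel* is an even function $\kappa$ on $[-1,1]$. Put
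$$\kappa_{uv}(Q)=(Q_{uu}Q_{vv})^\beta\,\kappa\big(Q_{uv}/\sqrt{Q_{uu}Q_{vv}}\big),$$
with value $0$ if $Q_{uu}Q_{vv}=0$. Writing $\langle\cdot\rangle$ for the average over $\theta\in[0,2\pi]$, define
$$b_0(\kappa)=\langle\kappa(\cos\theta)\rangle,\qquad b_j(\kappa)=\tfrac12\langle\kappa'(\cos\theta)\cos(2j-1)\theta\rangle\quad(j\ge1),$$
$$\|\kappa\|_*=\|\kappa_{12}\,e^{-Q_{11}-Q_{22}}\|+\sup_{j\ge1}j^\beta|b_j(\kappa)| .$$
By scaling, for $a,a'>0$ and also when $u=v$,
$$\|\kappa_{uv}\,e^{-aQ_{uu}-a'Q_{vv}}\|\le(aa')^{-\beta}\|\kappa\|_* .\tag{4}$$

The kernel of our model is $K(x)=2^\mu|x|^\mu/g$. The classical integral
$$\int_0^{\pi/2}\cos^{\mu-1}\theta\,\cos(2j-1)\theta\,d\theta=\frac{\pi\Gamma(\mu)}{2^\mu\Gamma(\beta+j)\Gamma(\beta+1-j)}$$
gives $b_j(K)=c_j$ for $j\geq1$. The identity $xK'=\mu K$ gives $b_0(K)=1/\beta$.

**Lemma 3.** We have $\|\kappa\|_*\le C\|\kappa\|_{C^2}$, and $K$ is a $\|\cdot\|_*$-limit of even polynomials.

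*Proof.* We show that, for even $\varphi\in C^2(\mathbb R)$ supported in $[-2,2]$ and $i\ge0$,
$$\|\varphi(2^i\cdot)\|_*\le C2^{i\beta}\|\varphi\|_{C^2}.\tag{5}$$
Normalize $\|\varphi\|_{C^2}=1$. Take a smooth $\chi_0$ supported in $[1/2,2]$ with $\sum_{k\in\mathbb Z}\chi_0(2^{-k}t)=1$ for $t>0$. Multiply the function in the first term of the norm by $\chi_0(2^{-k}Q_{11})\chi_0(2^{-l}Q_{22})$, and regard the product as a function on $\mathbb R^3$.

In the variables $2^{-k}Q_{11}$, $2^{-l}Q_{22}$, $2^{i-(k+l)/2}Q_{12}$, it is supported in a fixed compact set. Its $C^2$ norm is at most $C\alpha_k\alpha_l$, where $\alpha_k=2^{k\beta}(1+2^k)^2e^{-2^{k-1}}$. In three dimensions this bounds the $L^1$ norm of its Fourier transform, which is invariant under linear changes of variables. Since $\sum_k\alpha_k<\infty$, the first term of the norm is at most $C$.

Next, $2^i\varphi'(2^i\cos\theta)$ has $L^1$ norm at most $C$ and variation at most $C2^i$. So $|b_j|\le C\min(1,2^i/j)\le C(2^i/j)^\beta$, which proves (5).

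The case $i=0$ gives the first claim. For the second, write $|x|^\mu=\sum_{i\ge0}2^{-i\mu}\varphi(2^ix)$ with $\varphi(x)=|x|^\mu\chi_0(|x|)$. The series converges in $\|\cdot\|_*$ by (5), and its partial sums are $C^2$-limits of even polynomials. ∎

Graphs may have multiple edges and self-loops. A connected graph $G$ has $n$ vertices, $m$ edges, degrees $d_v$ and cycle number $\ell=m-n+1$. Place an even polynomial $\kappa^e$ on each edge $e=uv$ and define
$$I(G;\kappa)=\lim_{q\to0}\,(q/2)^{n-1}\,\mathbb E_q\prod_{e=uv}\kappa^e(\mathbf s_u\cdot\mathbf s_v).$$
Here the $\mathbf s_v$ are independent uniform unit vectors in $\mathbb R^q$, and the expectation is continued as a rational function of $q$. The limit exists because of the formula
$$\mathbb E_q\,e^{\mathbf s\cdot\mathbf a}=\sum_{k\ge0}\frac{(|\mathbf a|^2/4)^k}{k!\,\frac q2(\frac q2+1)\cdots(\frac q2+k-1)}.\tag{6}$$
Each of the first $n-1$ integrations produces at most a simple pole, and the last is trivial.

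**Lemma 4.** For $m\geq1$ and $\operatorname{Re}a_v>0$,
$$\Lambda\Big(\prod_{e=uv}\kappa^e_{uv}\prod_ve^{-a_vQ_{vv}}\Big)=I(G;\kappa)\int_{\mathbb R_+^n}\Big(\sum_vt_v\Big)\prod_vt_v^{\beta d_v-1}e^{-a_vt_v}\,dt .\tag{7}$$
Moreover, $|I(G;\kappa)|\le C^m\prod_e\|\kappa^e\|_*$. Consequently $I$ and (7) extend by continuity to $C^2$ kernels and to $K$.

*Proof.* For a large integer $p$, the function
$$P(Q)=\prod_vQ_{vv}^{\,p-\beta d_v}\prod_{e=uv}\kappa^e_{uv}(Q)$$
is a polynomial. Let $P(-\partial)$ be the differential operator in $A$ that multiplies $e^{-\operatorname{tr}AQ}$ by $P(Q)$, and let $a=\operatorname{diag}(a_v)$. Cauchy's formula gives a representation of $Pe^{-\operatorname{tr}aQ}$, and shows that
$$\Lambda(Pe^{-\operatorname{tr}aQ})=P(-\partial)\operatorname{tr}A^{-1}\big|_{A=a}.$$

For integer $q\ge1$, write $\det A^{-q/2}$ as a Gaussian integral over $n$ vectors in $\mathbb R^q$. Differentiate, and pass to polar coordinates:
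$$\frac q2\,P(-\partial)\big[\operatorname{tr}A^{-1}\det A^{-q/2}\big]_{A=a}=\frac{\mathbb E_q\prod_e\kappa^e}{\Gamma(q/2)^n}\int\Big(\sum_v t_v\Big)\prod_v t_v^{p+q/2-1}e^{-a_vt_v}dt .$$
After multiplication by $\prod a_v^{q/2}$ both sides are rational in $q$. Divide by $q/2$ and let $q\to0$. This proves the analogue of (7) for $P$, with $p$ in place of $\beta d_v$.

Now replace $a_v$ by $a_v+x_v$ and integrate over $x_v>0$ against $x_v^{p-\beta d_v-1}/\Gamma(p-\beta d_v)$. This multiplies $P$ by $\prod Q_{vv}^{\beta d_v-p}$ and gives (7). The integration is legitimate: by scaling, the representing measures have mass $O(\prod(1+x_v)^{-p})$ and are supported on a common set $\operatorname{Re}A\ge\delta$.

For the bound take $a_v=2$, and share one factor $e^{-Q_{vv}}$ equally among the $d_v$ half-edges at $v$. By (4) and Lemma 2, the left side of (7) is at most $n\prod d_v^{\beta d_v}\prod\|\kappa^e\|_*$. The integral on the right equals $\beta m2^{-\mu m}\prod\Gamma(\beta d_v)$. Stirling's formula completes the proof. ∎

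Write $I(G)$ when all edges carry $K$. With $T_k$ the Chebyshev polynomials, let
$$\phi_1=T_2,\qquad \phi_j=\frac{T_{2j}}{j}-\frac{T_{2j-2}}{j-1}\quad(j\ge2).$$
These have zero circle average and satisfy $\phi_j'=4T_{2j-1}$. So every even polynomial equals $b_0+\sum_{j\geq1}b_j\phi_j$, and $\|\phi_j\|_{C^2}\le Cj^2$. Put $k_0=\lceil4/\beta\rceil$.

**Lemma 5.**

1. Deleting a vertex of degree one does not change $I(G)$.
2. For a cycle of length $k\geq1$, $I(G)$ equals
$$I_k=\frac k\beta+1-\sum_{j\ge2}\frac{c_j^k}{j(j-1)} .$$
3. A path of $k\ge k_0$ edges carrying $K$, whose inner vertices have degree two, may be replaced by one edge with the $C^2$ kernel $K_k=k/\beta+\sum_{j\ge1}c_j^k\phi_j$.

*Proof.* Start with polynomial kernels. In (6) take $\mathbf a=a\mathbf s_1+b\mathbf s_2$ and put $x=\mathbf s_1\cdot\mathbf s_2=\cos\theta$. Let $M$ be the value of (6) at $q=2$, namely the average over $\alpha$ of $e^{a\cos\alpha+b\cos(\theta-\alpha)}$. Let $M_0$ be the limit of $q/2$ times (6) as $q\to0$. The series show that
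$$M_0=\tfrac12(a\partial_a+b\partial_b)M,\qquad\partial_xM_0=\tfrac12ab\,M .$$
Compare powers of $a$ and $b$. Integrating out a vertex between kernels $\kappa$ and $\tilde\kappa$ produces a kernel $\kappa*\tilde\kappa$ with
$$\kappa*\tilde\kappa=\tfrac12\big[(x\kappa')\circ\tilde\kappa+\kappa\circ(x\tilde\kappa')\big],\qquad(\kappa*\tilde\kappa)'=\tfrac12\,\kappa'\circ\tilde\kappa',$$
where $\circ$ is normalized convolution on the circle. This limit may be taken first, since the rest of the graph has a pole of order at most $n-2$.

It follows that $b_j$ is multiplicative for $j\ge1$, and that
$$b_0(\kappa*\tilde\kappa)=b_0(\kappa)b_1(\tilde\kappa)+b_1(\kappa)b_0(\tilde\kappa).$$
Taking $\tilde\kappa=1$ shows that a leaf contributes the factor $b_1(\kappa)$. Iteration gives
$$\kappa^{*k}=kb_0b_1^{k-1}+\sum_{j\ge1}b_j^k\phi_j ,$$
and a cycle contributes $\kappa^{*k}(1)$.

Now let $\kappa\to K$ as in Lemma 3. Each $b_j$ converges, and $|b_j|\le Cj^{-\beta}$ uniformly. Dominated convergence proves (1) and (2). For $k\ge k_0$ it also gives $\kappa^{*k}\to K_k$ in $C^2$, which proves (3). ∎

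### 2.5 An exact series in the time domain

Sums over $G$ run over isomorphism classes of connected graphs, with automorphisms acting on half-edges. Let $\mathrm{sl}(G)$ be the number of self-loops, and put
$$\mathcal W(G)=\frac{(-g)^m\,2^{(1-\mu)\mathrm{sl}(G)}I(G)}{|\operatorname{Aut}G|},\qquad u_d(z)=\int_0^\infty t^{\beta d-1}\psi(t)\,dt .$$
Let $\psi_0$ be $\psi$ at $z=0$. Let $h_G(t)$ be $t$ times the convolution, over all vertices $v$, of the functions $t^{\beta d_v-1}\psi_0(t)$ on $\mathbb R_+$. For $m\geq1$,
$$\int_0^\infty e^{izt}h_G(t)\,dt=-i\partial_z\prod_vu_{d_v},\qquad|h_G(t)|\le\frac{t^{\mu m}}{\Gamma(\mu m)}\prod_v\Gamma(\beta d_v).\tag{8}$$
The graph with one vertex and no edges has $\mathcal W=1$ and $h_G=\psi_0$.

Counting pairings of half-edges gives, for $x_d\ge0$ and fixed $n,m\geq1$,
$$\sum_{G}\frac{\prod_vx_{d_v}}{|\operatorname{Aut}G|}\le\frac{(2m-1)!!}{n!}\sum_{\substack{d_1+\dots+d_n=2m\\ d_v\ge1}}\ \prod_v\frac{x_{d_v}}{d_v!}.\tag{9}$$
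The last sum has at most $4^m$ terms, and $m!/n!\le2^m\ell!$. Hence, for fixed $m$ and $\ell$,
$$\sum_G\frac{\prod_vd_v!}{|\operatorname{Aut}G|}\le C^m\,\ell!\,.\tag{10}$$

**Proposition 6.** Let $(N)_n=N(N-1)\cdots(N-n+1)$. For $t\ge0$,
$$\hat\rho_N(t)=\sum_G\frac{(N)_n}{N^n}\,N^{-\ell}\,\mathcal W(G)\,h_G(t).\tag{11}$$
The terms with $m\ge1$ edges have total absolute value at most
$$e^N\big[C\,(N/m)\,(t/N)^\mu\big]^m .\tag{12}$$

*Proof.* Only $n\le N$ contributes. Stirling's formula and the convexity of $d\log d$ give
$$\prod_v\frac{\Gamma(\beta d_v)}{d_v!}\le C^m\prod_vd_v^{-(1-\beta)d_v}\le C^m(N/m)^{(2-\mu)m}.$$
Combine this with (8), (9), $|I(G)|\le C^m$ and $\sum_nN^n/n!\le e^N$. The result is (12). In particular, both sides of (11) are continuous in $t$ and $w$, so we may assume $w>0$.

For $\operatorname{Im}z>0$, the law of $i(H-z)$ represents
$$f(Q)=\prod_v\psi(Q_{vv})\,\exp\Big(-\frac g{2N}\sum_{u,v}2^{(1-\mu)\delta_{uv}}K_{uv}(Q)\Big).$$
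Thus $\Lambda(f)=N\int_0^\infty e^{izt}\hat\rho_N(t)dt$.

Expand the exponential. In the term of order $m$ insert $e^{-a\operatorname{tr}Q}e^{a\operatorname{tr}Q}$ with $a=\sqrt m$. Give each half-edge the share $a/(2m)$ of the first factor and use (4). For the second factor, completing the square shows that $e^{at-w^2t^2/2}$ has norm at most $e^{a^2/2w^2}$. So the term has a representation on $\operatorname{Re}A\ge\operatorname{Im}z$ of mass at most $C_{N,w}^m\,m^{\beta m}/m!$. This is summable, and $\Lambda$ can be applied term by term.

For functions of disjoint sets of indices,
$$\Lambda(f_1f_2)=\Lambda(f_1)f_2(0)+f_1(0)\Lambda(f_2).$$
Edge factors vanish at $Q=0$, while $\psi(0)=1$. Therefore, apart from the term $m=0$, only graphs with a single nontrivial component survive. Each $G$ occurs with weight $(N)_n/|\operatorname{Aut}G|$. Average (7) over $a_v=i(V_v+w\zeta_v-z)$ and use (8). This gives the Laplace transform of (11).

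The sum and the Laplace integral commute, because $\int_0^\infty t^{\beta d-1}e^{-w^2t^2/2}dt\le C_w^d\,d^{\beta d/2}$ leads to the same summable bound. Uniqueness of Laplace transforms finishes the proof. ∎

### 2.6 Resummation at fixed cycle number

Fix a large constant $R$. For $\operatorname{Im}z>R$ and $|\omega|\le2$ define
$$F_\ell(z,\omega)=\sum_{\substack{G:\ m\ge1\\ \text{cycle number }\ell}}\omega^n\,\mathcal W(G)\prod_vu_{d_v}(z),\qquad f_\ell=-i\partial_zF_\ell+\delta_{\ell0}\,\omega\int_0^\infty\psi\,dt .$$

**Proposition 7.** There is $\delta>0$ such that every $f_\ell$ continues holomorphically to $\operatorname{Im}z>0$, $|\omega-1|<2\delta$. With $r=1+|z|+w$,
$$|\partial_z^pf_\ell|\le C_p\,C^\ell\,\ell!\;r^{-1-p}\qquad(p\ge0),\tag{13}$$
where $C$ does not depend on $p$. For $|z|+w>R$, the part $-i\partial_zF_\ell$ satisfies this bound with an extra factor $r^{-\mu}$.

*Proof.* **The region $|z|+w>R$.** Rotate $t$ by the angle $\pm\pi/6$, with the sign of $\operatorname{Re}z$. If $\operatorname{supp}\nu\subset[-B,B]$, then on the rotated ray
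$$|\psi|\le e^{-(|z|-B)|t|/2-w^2|t|^2/4}\le2e^{-r|t|/4}.$$
Hence $|\partial_z^pu_d|\le2\Gamma(\beta d+p)(4/r)^{\beta d+p}$, and the same rotation bounds $\int\psi\,dt$.

Distributing $p$ derivatives over the vertices costs a polynomial in $m$, which is at most $C_p2^m$. By (10),
$$|\partial_z^pF_\ell|\le C_p\,\ell!\,r^{-p}\sum_{m\ge\max(\ell,1)}(Cr^{-\mu})^m .$$
For large $R$ this proves absolute convergence and all the claims in this region.

**Rearranging the series.** Let $\operatorname{Im}z>R$. By Lemma 5(1), trees attached to a vertex do not affect $I$. Let $-y$ be the total weight of an edge with a tree hanging from its far end. Then
$$y=\omega g\sum_{k\ge0}\frac{(-y)^k}{k!}u_{k+1}=\omega\Phi(y).$$
For large $R$, the map $\omega\Phi$ is a contraction of the unit disc. Both this series and the solution of Lemma 1 lie in the disc, so they agree at $\omega=1$.

A vertex of degree $d$, decorated with trees, has weight
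$$U_d=\omega\int_0^\infty t^{\beta d-1}\psi(t)\,e^{-yt^\beta}dt .$$
Put $\lambda=-gU_2=\omega\Phi'(y)$. The operators $-i\partial_z$ and $\omega\partial_\omega$ each mark a root, so
$$f_0=\omega\int_0^\infty\psi\,e^{-yt^\beta}dt,\qquad\partial_\omega F_0=\int_0^\infty\psi\,\big(e^{-yt^\beta}-1\big)\frac{dt}t .\tag{14}$$

Graphs with $\ell=1$ are decorated cycles, and a $k$-cycle has $2k$ automorphisms. Including the special weight of a self-loop,
$$F_1=\sum_{k\ge1}\frac{I_k\lambda^k}{2k}+\frac{(2^{1-\mu}-1)K(1)}2\,\lambda .\tag{15}$$
By Lemma 5(2), this equals the sum of the last four terms of (3).

For $\ell\ge2$, remove the trees and suppress the vertices of degree two. What remains is a skeleton with all degrees at least three and at most $3\ell-3$ edges. Therefore
$$F_\ell=\sum_{\text{skeletons }G}\frac{(-g)^m}{|\operatorname{Aut}G|}\,J_G(\lambda)\prod_vU_{d_v},\qquad J_G(\lambda)=\sum_{\mathbf k}\lambda^{\sum_e(k_e-1)}\,2^{(1-\mu)\mathrm{sl}(G_{\mathbf k})}I(G_{\mathbf k}).\tag{16}$$
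Here $G_{\mathbf k}$ is obtained by subdividing each edge $e$ into $k_e\ge1$ edges.

On each edge keep the terms $k_e<k_0$ as they are. By Lemma 5(3), the remaining terms combine into the kernel
$$\sum_{k\ge k_0}\lambda^{k-1}K_k=\frac1\beta\,\partial_\lambda\frac{\lambda^{k_0}}{1-\lambda}+\sum_{j\ge1}\frac{\lambda^{k_0-1}c_j^{k_0}}{1-c_j\lambda}\,\phi_j .$$
This is a holomorphic $C^2$-valued function on $\mathcal U=\{|\lambda|<2^\mu\}\setminus[1,\infty)$. Thus $J_G$ is a sum of $k_0^m$ amplitudes, each with at most $k_0m$ edges. By Lemma 4, it is holomorphic on $\mathcal U$. On any compact subset it is bounded by $C^m$, with $C$ depending on the subset. The function $F_1$ is also holomorphic in $\lambda\in\mathcal U$.

**The region $w\le R$, $|z|\le2R$.** At $\omega=1$, Lemma 1 and compactness show that $\operatorname{Re}y\ge c$ and that $\lambda$ stays in a compact subset of $\mathcal U$. By the implicit function theorem, these properties persist for $|\omega-1|<2\delta$, with $y$ holomorphic in $(z,\omega)$. Implicit differentiation bounds all $z$-derivatives of $y$ and $\lambda$ up to the real axis.

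Since $\operatorname{Re}y\ge c$, we have $|\partial_z^pU_d|\le C_pC^dd!$. Formulas (14)–(16) now define the continuation, and (10) with $m\le3\ell$ gives (13). For fixed $w$ the two regions have a connected overlap containing $z=3iR/2$, so the two continuations agree. ∎

### 2.7 Times of order $N$: proof of (b) and (c)

With $\omega=e^{i\theta}$, Cauchy's formula gives
$$\frac{(N)_n}{N^n}=\int_{-\pi}^\pi\omega^n\,\Pi_N(d\theta),\qquad\Pi_N(d\theta)=\frac{N!}{N^N}e^{N\omega-iN\theta}\frac{d\theta}{2\pi}.$$
By Stirling's formula, $|\Pi_N|(d\theta)\le C\sqrt N e^{-cN\theta^2}d\theta$. Choose $\varepsilon_0>0$ with $C\varepsilon_0\le1/2$, where $C$ is the constant in (13). Define
$$S_N(z)=\int_{|\theta|\le\delta}\ \sum_{\ell\le\varepsilon_0N}N^{-\ell}f_\ell(z,\omega)\,\Pi_N(d\theta).$$

**Expansion of $S_N$.** The successive bounds $C^\ell\ell!N^{-\ell}$ decrease at least by a factor $2$. So the terms with $\ell\ge D$ contribute $O(N^{-D})$. Expand the others in powers of $\omega-1$, with remainder $O(|\omega-1|^{2D})$, and extend the integrals to the full circle at an exponentially small cost.

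The moment $\int(\omega-1)^j\Pi_N(d\theta)$ is a polynomial in $1/N$ of size $O(N^{-j/2})$. For $j=0,1,2$ it equals $1$, $0$, $-1/N$. Hence, uniformly in $\operatorname{Im}z\ge0$ and $w\ge0$,
$$S_N=\sum_{k<D}N^{-k}s_k+O(N^{-D}),\qquad s_0=f_0\big|_{\omega=1},\quad s_1=\big(f_1-\tfrac12\partial_\omega^2f_0\big)\big|_{\omega=1}.\tag{17}$$
Set $\rho_k=\pi^{-1}\operatorname{Re}s_k$ on the real axis. By (13), all derivatives of $\rho_k$ are bounded uniformly in $E$ and $w$.

For $k\ge1$, the term $f_0$ enters $s_k$ only through $\omega$-derivatives of order at least two. These annihilate $\omega\int\psi\,dt$, so Proposition 7 gives the bound in (c). At $\omega=1$ we have $\partial_\omega y=y/(1-\lambda)$. Then (14) gives
$$\partial_\omega^2F_0=-\frac{y^2}{g(1-\lambda)}.$$
Together with (15), this shows that $s_1=-i\partial_z\mathcal F$. These identities hold for large $\operatorname{Im}z$ and extend by analytic continuation. This proves (c).

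**Comparison with $\hat\rho_N$.** Let $h_\ell(t,\omega)=\sum\omega^n\mathcal W(G)h_G(t)$, summed over graphs of cycle number $\ell$. Use (8), (10) and $t^s/\Gamma(s)\le sR^{-s}e^{Rt}$. For $|\omega|=1$ they give absolute convergence and
$$|h_\ell(t,\omega)|\le C\,\ell!\,e^{Rt}.$$
The Laplace transform of $h_\ell$ is $f_\ell$.

Define $\hat\rho^*_N(t)$ like $S_N$, with $h_\ell$ in place of $f_\ell$. Then $|\hat\rho_N^*(t)|\le Ce^{Rt}$, and its Laplace transform is $S_N$. For $p\ge1$, the bound (13) allows us to move the inversion contour for $(-i\partial_z)^pS_N$ to the real axis. Consequently
$$|\hat\rho_N^*(t)|\le C_p(1+t)^{-p},\qquad S_N(E)=\int_0^\infty e^{iEt}\hat\rho^*_N(t)\,dt .\tag{18}$$

By (11), the difference $\hat\rho_N-\hat\rho_N^*$ has two parts. The first comes from $|\theta|>\delta$ and is at most $Ce^{-cN+Rt}$. The second comes from graphs with $\ell>\varepsilon_0N$, which have $m>\varepsilon_0N$. For $t\le\varkappa N$, (12) bounds it by
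$$e^N\sum_{m>\varepsilon_0N}(C\varkappa^\mu/\varepsilon_0)^m .$$
Choosing $\varkappa$ small, we obtain
$$|\hat\rho_N(t)-\hat\rho^*_N(t)|\le Ce^{-cN}\qquad(0\le t\le\varkappa N,\ w\ge0).\tag{19}$$

The average against $\chi$ in (b) involves only times $|t|\le\varkappa N$, and negative times follow by conjugation. By (18) and (19), replacing $\rho_N$ by $\pi^{-1}\operatorname{Re}S_N$ changes this average by at most $CNe^{-cN}\|\chi\|_1$. Now (17) proves (b).

### 2.8 Removing the energy average: proof of (a)

Call a quantity *negligible* if it is $O(N^{-p})$ for every $p$, uniformly in the stated range. We may assume $\varepsilon<1/2$.

**The case $w\ge N^{-1/2+\varepsilon}$.** The mean $\bar\zeta$ of the $\zeta_i$ has variance $1/N$ and is independent of $H-w\bar\zeta$. Hence
$$|\hat\rho_N(t)|\le e^{-w^2t^2/2N}.$$
So both $|\hat\rho_N|$ and, by (18), $|\hat\rho_N^*|$ have negligible integrals over $t>\varkappa N$. Fourier inversion, (19) and (17) give (a).

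**The case $\operatorname{dist}(E,\operatorname{supp}\nu)\ge\Delta:=N^{-(1-\beta)/2+\varepsilon}$.** Write $X_{ij}=\sqrt{\tau_{ij}}\,\zeta_{ij}$. Here the $\zeta_{ij}$ are standard Gaussians, and the $\tau_{ij}$ are independent positive variables with $\mathbb Ee^{-s\tau_{ij}}=e^{-(2s)^\beta/N}$. In particular, $\mathbb P(\tau_{ij}>x)\le Cx^{-\beta}/N$.

Let $\mathcal L$ be a set of pairs $i\leq j$ determined by $\tau$. Let $X^<$ be the part of $X$ formed by the entries outside $\mathcal L$.

**Lemma 8.** Condition on $V$, $\tau$ and $X^<$. Suppose that $\|X^<\|\le\Delta/4$ and $M\ge|\mathcal L|+N+2$, and put $\eta=\Delta/(16\sqrt M)$. Then the conditional mean of $N^{-1}\operatorname{tr}(H-z)^{-1}$ continues from the upper half-plane to the disc $|z-E|<\eta$, where it is bounded by $C/\eta$.

*Proof.* Divide the sites into two blocks according to $\Sigma=\operatorname{diag}\operatorname{sgn}(E-V_i)$. For each block form a Gaussian vector. It consists of the $\zeta_i$ of that block, the $\zeta_{ij}$ of the pairs in $\mathcal L$ lying inside it, and one dummy variable. The lengths $Y_\pm$ of these vectors are independent chi variables with $M_\pm\geq1$ degrees of freedom, where $M_++M_-\le M$. Condition on everything except $Y_\pm$.

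Let $H_\alpha$ be $H$ with $Y_\pm$ replaced by $Y_\pm e^{\mp i\alpha}$, for $0\le\alpha\le\alpha_0:=1/(2\sqrt M)$. Let $J=e^{i\alpha\Sigma/2}$, and let $X^<_{\rm d}$ be the block-diagonal part of $X^<$. For $|\operatorname{Re}z-E|\le\Delta/4$,
$$\operatorname{Im}\big[J(z-H_\alpha)J\big]=\cos\alpha\,\operatorname{Im}z+\sin\alpha\;\Sigma\,(\operatorname{Re}z-V-X^<_{\rm d})\ \ge\ \cos\alpha\,\operatorname{Im}z+\tfrac12\Delta\sin\alpha .$$

For $\operatorname{Im}z>0$, the resolvent therefore stays bounded during the rotation. Write $Y_\pm=Ye^{\pm s}$ and shift the contour $s\to s-i\alpha_0$. The rotated density has total variation at most $(\cos2\alpha_0)^{-M/2}\le C$. At $\alpha=\alpha_0$ the last display is at least $\eta$ throughout the disc $|z-E|<\eta$. The rotated integral is the required continuation. ∎

We apply the lemma twice. First let $\mathcal L$ contain all pairs, so that $X^<=0$. By Stieltjes inversion and Cauchy's estimate, $\rho_N$ is smooth near $E$, with $|\rho_N'|\le CN^3$ on an interval of radius $cN^{-3/2}$.

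Next take $\mathcal L=\{\tau_{ij}>\tau_0\}$ with $\tau_0=N^{-1+2\varepsilon}$. Chernoff's inequality shows that, outside an event of negligible probability,
$$|\mathcal L|\le CN\tau_0^{-\beta},\qquad \max_i\sum_j\tau_{ij}\mathbf 1_{\tau_{ij}\le\tau_0}\le C\tau_0^{1-\beta}=C\Delta^2N^{-\varepsilon\mu}.$$
We use the following bound from [17]. For fixed symmetric $N\times N$ matrices $A_k$ and independent standard Gaussians $\zeta_k$,
$$\mathbb P\Big(\Big\|\sum_k\zeta_kA_k\Big\|\ge x\Big)\le2N\exp\Big(-\frac{x^2}{2\|\sum_kA_k^2\|}\Big).$$
It shows that $\|X^<\|\le\Delta/4$ outside an event of negligible probability. On the resulting good event, Lemma 8 applies with $M=CN\tau_0^{-\beta}$, and so with $\eta\ge cN^{-1+\varepsilon}$.

Split $\rho_N=\rho^{\rm g}+\rho^{\rm b}$ into the contributions of the good event and its complement. Cauchy's estimates give
$$|\partial^p\rho^{\rm g}|\le C_p\,\eta^{-1-p}\quad\text{on }[E-\eta/2,E+\eta/2].$$
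The function $\rho^{\rm b}$ is nonnegative and has negligible mass. By the two applications of the lemma, its derivative is $O(N^3)$ on an interval of radius $cN^{-3/2}$ about $E$. Hence $\rho^{\rm b}(E)$ is negligible.

Choose a Schwartz function $\chi$ whose Fourier transform is supported in $[-\varkappa,\varkappa]$ and equals $1$ near $0$. It has integral one, and all its higher moments vanish. Apply Taylor's formula for $|x|\le N\eta/2$, and the decay of $\chi$ outside this range. Since $N\eta\ge cN^\varepsilon$, the difference
$$\int\chi(x)\rho^{\rm g}(E+x/N)\,dx-\rho^{\rm g}(E)$$
is negligible. The same holds for each $\rho_k$, whose derivatives are bounded. The average of $\rho^{\rm b}$ is at most $CN$ times its mass, so it is negligible too. Thus (a) follows from (b), and the theorem is proved. ∎

## 3 Corrections to single-parameter scaling

For the model of [1] we have $\nu=\delta_0$ and $w=1/\xi$, where $\xi=W^{-1}N^{(1-\gamma)/\mu}$. The rescaled DoS of [1] is our $\rho_N$, with expansion
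$$\rho_N(E)\sim\rho_0(E;1/\xi)+\frac{\rho_1(E;1/\xi)}N+\frac{\rho_2(E;1/\xi)}{N^2}+\cdots .$$
Each coefficient depends on $W$ and $\gamma$ only through $\xi$. The theorem has three consequences.

- For fixed $W>0$ and $\gamma>1-\mu/2$, the expansion holds pointwise and uniformly on the whole real line. This range contains the ergodic transition $\gamma=1$ and all $\gamma>1$. It includes the value $\rho_N(0)$ used as an order parameter in [1].
- For arbitrary $W\geq0$ and $\gamma$, including pure Lévy matrices, it holds pointwise at rescaled energies $|E|\ge N^{-(2-\mu)/4+\varepsilon}$.
- For fixed $W>0$ and $\gamma\ge1$, the formula of [1] has error $O(N^{-\gamma})$ in the original energy units, uniformly in the energy. Indeed, by (a) with large $D$ and by (c), the error is at most $C_{W,\gamma}\,N^{(\gamma-1)/\mu}N^{-1}w^{-1-\mu}$.

## 4 Limiting cases

### 4.1 Large energies and sharpness of the rate

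Take $\nu=\delta_0$, fix $w\geq0$, and let $z=i\eta$ with $\eta\to\infty$. Then
$$u_d=\Gamma(\beta d)\eta^{-\beta d}\big(1+O(\eta^{-2})\big),\qquad y=gu_1-g^2u_1u_2+\cdots,\qquad\lambda=-gu_2+g^2u_1u_3+\cdots .$$
By (15) and $I_1=K(1)=2^\mu/g$,
$$\mathcal F=\frac{y^2}{2g(1-\lambda)}+\frac\lambda g+\frac{I_2}4\lambda^2+O(\lambda^3).$$
The terms of order $\eta^{-\mu}$ cancel, because $g\Gamma(\beta)^2=2\Gamma(\mu)$. What remains is $\mathcal F=\mathcal A(\mu)\eta^{-2\mu}+o(\eta^{-2\mu})$, with
$$\mathcal A(\mu)=-\tfrac32g^2\Gamma(\beta)^2\Gamma(\mu)+g\Gamma(\beta)\Gamma(3\beta)+\tfrac14g^2\Gamma(\mu)^2I_2 .$$
This function is analytic for $\mu>0$. It satisfies $\mathcal A(2)=1$ and $\mathcal A(\mu)\sim-7/(12\mu)$ as $\mu\to0$. So it has finitely many zeros in $(0,2)$.

For every other $\mu$, the function $s_1=-i\partial_z\mathcal F$ is not identically zero. It is bounded, holomorphic and vanishes at infinity, so its real part cannot vanish on the whole real axis. Thus, for these $\mu$ and every fixed $w\ge0$, the error of the saddle-point formula is of order exactly $1/N$ on an open set of energies.

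### 4.2 The Gaussian endpoint

As a consistency check, put $\mu=2$, $\nu=\delta_0$ and $w=0$ formally in (3). Then $g=2$, $\lambda=-y^2/2$, and $c_j=0$ for $j\ge2$. Hence
$$\mathcal F=-\tfrac12\log(1-\lambda)-\tfrac12\lambda .$$
The first term gives the familiar $1/N$ correction to the semicircle for the GOE. The second accounts for the diagonal entries having the same variance as the others, rather than twice that variance.

The theorem itself does not cover $\mu=2$. The GOE density has an oscillating term of order $N^{-2}$ [18], which rules out a pointwise expansion in pure powers. Accordingly, the exponent $(2-\mu)/4$ in (a) vanishes at this endpoint.

## 5 Conclusion

For symmetric stable entries, the saddle-point formula of [1] is the leading term of a complete $1/N$ expansion of the mean DoS, with first correction (2)–(3). The expansion holds pointwise in the range of part (a). With a band-limited average on the scale $1/N$ it holds for all energies and all Gaussian disorder strengths.

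We have not proved a pointwise expansion when both conditions in (a) fail, for example for pure Lévy matrices exactly at $E=0$. There only part (b) is available, and we do not know whether oscillating terms appear as they do for the GOE.
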